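\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\is}{\mathrm{is}}
\newcommand{\at}{\mathrm{at}}

\begin{document}

\begin{center}
{\large\bf Visual and Scalar-field Sensing for Robot Teams:\\
A Short Proof of the Complexity Classification}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}: Wareham and Vardy classified five verification and design problems for synchronous teams of deterministic finite-state robots on a grid, under visual and scalar-field sensing. Assuming $P\neq NP$ and $FPT\neq W[1]$, all five are intractable, and the four design problems stay so under many restrictions. Other restrictions make the design problems fixed-parameter tractable. We give a short, self-contained proof of the whole classification. Most constructions serve both kinds of sensing at once. No robot senses another robot, and no reduction uses gradients or edge-fields. The proof also shows that environment design is $NP$-hard when every robot runs the same fixed controller.
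\end{quote}

\section{Introduction}

\begin{quote}
``An ant, viewed as a behaving system, is quite simple.''\\
--- Herbert Simon, {\em The Sciences of the Artificial} \cite{Sim}
\end{quote}

A robot can learn about its surroundings by looking at them, or by measuring a quantity such as a chemical concentration where it stands. One might hope that one of these choices makes robot teams easier to design. Wareham and Vardy \cite{WV22} found that, in a basic grid model of construction, the two choices lead to nearly the same pattern of hard and easy problems.

Much of the work in their reductions is traffic control. Robots circle a track, follow signs, check that the signs are properly placed, and avoid each other by interpreting overlapping fields. We show that all of this can be dropped. Robots that move in step cannot collide, a robot that counts its steps needs no signs, and a square that has been overwritten needs no inspection.

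\subsection{Previous Work}

The classification in \cite{WV22} consists of 51 results. It draws on analyses under visual sensing of verification and environment design \cite{WV18a}, controller design \cite{WV18a,WV18b,War22}, team design \cite{War19}, and co-design \cite{TW19}. Several of its correctness arguments are modifications of arguments in those papers. Some scalar-field results were announced in \cite{WV21}, and related swarm control problems are studied in \cite{WHVR}. We know of no other proof of the full classification.

We reuse the following ideas, and prove what we need of them:
\begin{itemize}
\item a robot as the head of a Turing machine, and an environment as a candidate assignment or clique \cite{WV18a};
\item a staircase of vertex neighbourhoods for controller design \cite{WV18a,WV18b,War22};
\item one library robot per vertex, leaving marks for its teammates \cite{War19};
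\item one-robot libraries and rows of clause-checking robots \cite{TW19};
\item square-types as short-range fields, vertex names as distances, and the detection of chosen vertices by long-range fields \cite{WV22}.
\end{itemize}

\subsection{Summary of Results}

We prove the following theorem of \cite{WV22}. Its precise form is the list of results in Section 3, and Table 1 shows how these imply all 51 original statements.

\medskip\noindent{\bf Theorem.} {\em In the model of Section 2, under either kind of sensing, verification is $PSPACE$-hard and the four time-bounded design problems are $NP$-hard. Unless $FPT=W[1]$, the design problems are not fixed-parameter tractable for the parameters and kinds of sensing in Results B.1--2, C.1--2, D.1--6 and E.1--2. They are fixed-parameter tractable for those in Results B.3, C.3, D.7 and E.3.}

\medskip
The main savings come from replacing the three longest constructions of \cite{WV22}.
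\begin{enumerate}
\item Team design used a circular track, two kinds of robot, 19 groups of transitions and a collision-avoidance rule. We use one pass along a line by robots with at most five transitions per state.
\item Environment design with few field-types used a track, an edge-field and 16 groups of transitions. We use a robot that walks to each literal of a formula and back.
\item Environment design with small controllers used two kinds of robot and 28 groups of transitions. We use identical robots that print their own positions as a string, after which one of them runs a fixed verifier.
\end{enumerate}
Our treatments of verification and controller design, and the enumeration algorithms, are streamlined versions of the known ones.

\subsection{Organization of Paper}

Section 2 gives the model. Section 3 states the results and the ideas behind them. Sections 4 and 5 contain discussion and conclusions. All proofs are in the appendix.

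\section{Formalizing Sensing for Distributed Construction}

The model is that of \cite{WV22}.

\begin{itemize}
\item {\bf Environments}: An environment is a rectangular grid of $|E|$ squares with the Manhattan metric. Under visual, or square-type (ST), sensing, each square has a type from a set $E_T$ that includes $e_X$ and $e_{robot}$. Under scalar-field (SF) sensing, the grid carries fields with types from a set $S$ that includes $s_X$ and $s_{robot}$. A field sits on a square (at most one per square, besides a robot's own) or on an edge of the grid. A field with source-value $s$ and decay $\delta\geq0$ adds $\max(0,s-\delta z)$ to its quantity at distance $z$. There are at most $|S_E|$ fields, and at most $|q_E|$ of any one type.

\item {\bf Structures}: The task is to create a pattern $X$ of $|X|$ copies of $e_X$ or $s_X$ at a position $p_X$. In our reductions $|X|=1$, and we simply say ``write $X$''.

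\item {\bf Robots}: A controller has $|Q|$ states with at most $d$ transitions out of each. A transition has a trigger, which is a Boolean formula of at most $|f|$ symbols, a test counting as one symbol. When it fires, it may write a type or point-field within distance one, may then move the robot one square, and sets the next state. A {\em default} transition fires when no other is enabled. An ST test asks whether the square at a given offset, of length at most $r$, has a given type. An SF test either compares a quantity at the robot's square with a constant, as in $fval(fq,=,1)$, or compares it with its value on an adjacent square.

\item {\bf Robot teams}: A team has $|T|$ robots with $h$ different controllers, acting synchronously. A run fails if two robots occupy or write on the same square, if a robot leaves the grid, or if the enabled transitions of a robot disagree.
\end{itemize}

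Some details are implicit in \cite{WV22}, and we fix them in keeping with its proofs. A robot with no enabled transition waits. It can read the square beneath it, but not one beneath another robot, and tests off the grid are false. The structure is absent initially, and the task ends when it appears. Numbers are rational, and an edge carries at most one field of each type. An initial region may be any set of squares, as in the proof of Result E.SF.6 there.

Each problem below has an ST and an SF version. The grid, $E_T$ or $S$, $X$ and $p_X$ are always given.
\begin{description}
\item[TeamEnvVer:] Given an environment and a positioned team, decide whether the team creates $X$.
\item[ContDesLS:] Given an environment, starting positions, a library $L$ of transition templates and bounds $|Q|$ and $d$ (and $r$ for ST), find a successful common controller. Its transitions are templates with states filled in.
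\item[TeamDesLS:] Given an environment, a region $E_I$ of $|T|$ squares and a library $L$ of behaviourally distinct controllers, select a successful team. Repetition is allowed. Success is assumed not to depend on how the team is arranged in $E_I$.
\item[EnvDes:] Given a positioned team, find an environment in which it succeeds.
\item[TeamEnvDesLS:] Given $E_I$ and a controller library $L$, find an environment and an assignment of controllers to $E_I$ that succeed together.
\end{description}
In the four design problems, success must come within $10(|E|+|Q|)^3$ steps. These are the versions called ``fast'' in \cite{WV22}.

\section{Results}

\subsection{Types of Efficient Solvability}

A problem is {\em fixed-parameter (fp-) tractable} for a set $K$ of parameters if it can be solved in time $g(K)|x|^{O(1)}$ on input $x$, for some function $g$.

Throughout, $G$ is a graph on $\{1,\dots,n\}$, $2\leq k\leq n$, and $N[i]$ consists of $i$ and its neighbours. {\sc Dominating set} asks whether some set of at most $k$ vertices meets every $N[i]$. It is $NP$-hard even for maximum degree three \cite[GT2]{GJ}, and on general graphs it is $W[2]$-hard for parameter $k$ \cite{DF}. {\sc Clique} asks for $k$ pairwise adjacent vertices, and is $W[1]$-hard for $k$ \cite{DF}. We use only these facts and textbook facts about Turing machines \cite{AB}.

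Call a design problem {\em hard with} a list of bounds if {\sc Dominating set} reduces in polynomial time to deciding whether it has a solution, by instances that have $|X|=1$ and obey the bounds. The problem is then $NP$-hard under those bounds that are constant. It is also $W[2]$-hard for the listed parameters, and hence for any subset of them. When a bound concerns the object being designed, our yes-instances have a solution within the bound and our no-instances have no solution at all.

Each result holds for both ST and SF unless marked otherwise. Bounds on $r$ and $|E_T|$ refer to ST. Bounds on $|S|$, $|S_E|$ and $|q_E|$ refer to SF.

\begin{table}[t]
\centering
\caption{The 51 results of \cite{WV22} and the results here that imply them. Entries beginning with E in rows D.1--D.6 also use Result E.1.}
\medskip
\begin{tabular}{|l||l|l|}
\hline
Here & ST results of \cite{WV22} & SF results of \cite{WV22}\\
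\hline\hline
A & A.ST.1 & A.SF.1\\
\hline
B.1 & B.ST.1, 2 & B.SF.1, 2, 3\\
B.2 & B.ST.3 & B.SF.4\\
B.3 & B.ST.4 & B.SF.5\\
\hline
C.1 & C.ST.2, 3, 4 & C.SF.2, 3, 4\\
C.2 & C.ST.5 & C.SF.5, 6\\
C.3 & C.ST.1, 6, 7 & C.SF.1, 7\\
\hline
D.1 & D.ST.1, 5; E.ST.1, 2 & D.SF.1, 3; E.SF.1, 3\\
D.2 & D.ST.3 & \\
D.3 & D.ST.4; E.ST.3 & \\
D.4 & E.ST.4 & D.SF.2; E.SF.2\\
D.5 & D.ST.2 & D.SF.4, 5; E.SF.4, 5\\
D.6 & & D.SF.6; E.SF.6\\
D.7 & D.ST.6 & D.SF.7\\
\hline
E.2 & E.ST.5 & \\
E.3 & E.ST.6 & E.SF.7\\
\hline
\end{tabular}
\end{table}

\subsection{Team / Environment Verification}

A robot that reads only its own square can act as a Turing machine. For such a robot the two kinds of sensing are interchangeable.

\begin{description}
\item[Result A:] TeamEnvVer is $PSPACE$-hard, even when $|T|=1$.
\end{description}

\subsection{Controller Design by Library Selection}

Write each neighbourhood $N[i]$ on a block of squares and arrange the blocks as a staircase. To climb past a block, the robot needs a transition for one of its vertices. Naming vertices by types gives the first result, and naming them by distances gives the second.

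\begin{description}
\item[Result B.1:] ContDesLS is hard with $|T|=h=|Q|=|f|=1$, $d\leq k+2$, $r=0$. The SF version remains $NP$-hard if also $|q_E|\leq4$.
\item[Result B.2:] ContDesLS is hard with $|T|=h=|Q|=1$, $d\leq k+2$, $|f|\leq3$, $|E_T|\leq5$, $|S|\leq4$.
\item[Result B.3:] ContDesLS is fp-tractable for $\{|Q|,|L|\}$.
\end{description}

\subsection{Team Design by Library Selection}

Now put the same blocks in a line and let the team cross it in single file. Each robot paints the occurrences of its own vertex and checks that every block has paint. Whichever robot comes last sees the work of the whole team.

\begin{description}
\item[Result C.1:] TeamDesLS is hard with $h\leq|T|=k$, $|Q|\leq3$, $d\leq5$, $|f|=1$, $r=0$.
\item[Result C.2:] TeamDesLS is hard with $h\leq|T|=k$, $|Q|\leq3$, $d\leq5$, $|f|\leq3$, $|E_T|\leq6$, $|S|\leq5$.
\item[Result C.3:] TeamDesLS is solvable in polynomial time when $h=1$, and is fp-tractable for $\{|T|,|L|\}$. The ST version is fp-tractable for $\{|T|,|Q|,r,|E_T|\}$.
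\end{description}

\subsection{Environment Design}

A single robot can evaluate a formula about its environment, so designing the environment means satisfying the formula. Results D.1--D.5 all include the bound $|T|=h=1$.

\begin{description}
\item[Result D.1:] EnvDes is hard with $|Q|=d=1$ and $r,|E|,|S_E|,|q_E|\leq k+2$.
\item[Result D.2 (ST):] EnvDes is hard with $|Q|=d=1$, $|E_T|\leq4$.
\item[Result D.3 (ST):] {\sc Clique} reduces in polynomial time to EnvDes with $|Q|=|X|=1$, $|f|\leq3$ and $r,|E|\leq k+1$. So EnvDes is $W[1]$-hard for these parameters.
\item[Result D.4:] EnvDes is hard with $d\leq2$, $|f|=1$, $r=0$ and $|E|,|S_E|,|q_E|\leq k+2$.
\item[Result D.5:] EnvDes is hard with $d\leq2$, $|f|=1$, $r=0$, $|E_T|\leq4$, $|S|\leq3$ and $|S_E|,|q_E|\leq k+2$.
\end{description}

A fixed controller cannot store the graph, but the starting positions of a large team can.

\begin{description}
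\item[Result D.6:] EnvDes is hard with $h=1$, $|Q|=O(1)$, $d\leq2$, $|f|=1$, $r=0$, $|E_T|\leq5$, $|S|\leq4$. One controller serves for all instances.
\item[Result D.7:] EnvDes is fp-tractable for $\{|E|,|E_T|\}$ (ST) and for $\{|E|,|S|\}$ (SF).
\end{description}

\subsection{Team / Environment Co-design by Library Selection}

All the teams in Results D.1--D.6 are homogeneous, so a one-controller library transfers those results to co-design. This already gives intractability for $\{|Q|,d,|f|,|X|\}$. A short relay construction gives it with explicit small constants under ST.

\begin{description}
\item[Result E.1:] Results D.1--D.6 hold for TeamEnvDesLS with $|L|=1$.
\item[Result E.2 (ST):] TeamEnvDesLS is hard with $|Q|\leq2$, $d=1$, $|f|\leq3$.
\item[Result E.3:] TeamEnvDesLS is fp-tractable for $\{|L|,|E|,|E_T|\}$ (ST) and for $\{|L|,|E|,|S|\}$ (SF).
\end{description}

\section{Discussion}

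\subsection{Implications for the Defined Problems}

Wherever Tables 2--5 of \cite{WV22} give a constant, ours is no larger. Some conclusions are also stronger. In \cite{WV22}, team design is shown hard for bounded $d$ and for bounded $|f|$ separately, and a tradeoff between the two is suggested. Results C.1 and C.2 bound both at once. Section 4.1 of that paper asks about visual environment design for $\{|Q|,d,|f|\}$. Result D.6 shows that it is $NP$-hard when all three are constant.

\subsection{Reading the Original Statements}

Four points about \cite{WV22} bear on Table 1.
\begin{enumerate}
\item Results C.SF.3--7 are printed with the name of the ST problem, but their context is the SF problem. We prove both versions.
\item The condition ``$h>1$'' in C.ST.2 and C.SF.2 means that heterogeneous teams are allowed. The reductions there have $h=k+1$.
\item Table 5 marks $|Q|$ as a parameter of E.ST.4, although the statement of that result omits it. We follow the statement, because the tabulated version is fp-tractable. Indeed, a library mentions at most $|L||Q|d(|f|+1)$ types and the remaining types are interchangeable, so Result E.3 applies.
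\item D.SF.7 and E.SF.7 need a limit on repeated edge-fields, such as the one in Section 2. Without it, the multiplicities of $k$ zero-decay edge-fields could name $k$ vertices. The proof of Result D.1 would then give hardness with $|E|=1$ and $|S|=k+2$.
\end{enumerate}

\section{Conclusions and Future Work}

The classification of Wareham and Vardy follows from constructions in which robots ignore one another's presence and fields of the same quantity never overlap where they are measured. It would be interesting to know how small the fixed controller in Result D.6 can be, and whether that result holds when the robots must start in a solid rectangle.

\appendix
\section{Proofs of Results}

Every set $E_T$ in our reductions consists of $e_X$, $e_{robot}$, a blank type, and some {\em ordinary} types. We write $\is(a)$ for the test ``my square has type $a$''. Each instance below is plainly constructible in polynomial time. In the design problems, the intended solution finishes within $|E|+|Q|$ steps, so it meets the time limit.

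Call an ST controller or template {\em local} if all its tests have the form $\is(a)$ with $a$ ordinary, and it writes only ordinary types and $X$.

\begin{lemma}\label{local}
An ST instance with local controllers or templates has an equivalent SF instance with $|S|=|E_T|-1$ and the same $|T|,h,|Q|,d,|f|,|L|,|E|,|X|$.
\end{lemma}
\begin{proof}
Replace each ordinary type $a$ by a point-field with its own quantity $fq_a$, source-value 1 and decay 1. Replace $e_X$ and $e_{robot}$ by $s_X$ and $s_{robot}$, and blank by no field. This is a bijection between environments. The quantity $fq_a$ is 1 on squares of type $a$ and 0 elsewhere. So replacing $\is(a)$ by $fval(fq_a,=,1)$ preserves every run.
\end{proof}

\subsection{Proofs for Team / Environment Verification}

A {\em machine} is a deterministic Turing machine with one one-way infinite tape over $\{0,1\}$ that accepts only with its head on the first cell. Any deterministic Turing machine can be put in this form with polynomial overhead, by marking the first cell and coding symbols as bit strings of fixed length.

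A machine gives a local controller with $d\leq2$ and $|f|=1$, which uses a row of squares as its tape. Each non-halting state has a transition triggered by $\is(1)$ and a default transition for the symbol 0. The accepting state writes $X$. This robot reads every type other than 1 as 0, and writes $X$ on the first square exactly when the machine accepts without leaving the row.

\begin{proof}[Proof of Result A]
Take a polynomial-space machine for a $PSPACE$-complete language. Write its coded input on a row, padded to the space bound. Start the robot on the first square, and let that square be $p_X$. Lemma \ref{local} gives the SF version.
\end{proof}

\subsection{Proofs for Controller Design by Library Selection}

Put $b=2n+3$ and $N[n+1]=\{n+1\}$. For $1\leq i\leq n+1$, {\em block $i$} is a horizontal run of $b$ squares, numbered $0,\dots,b-1$ from the west. Square 0 has type $\#$. For each $u\in N[i]$, square $u$ has {\em label} $u$. The other squares are blank. The only square with label $n+1$ will be $p_X$.

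We always place the blocks in disjoint sets of columns of an otherwise blank grid. Robots will stay at least $b$ apart and will write only on labelled squares, which destroys the label. They need a test $\at(u)$, true exactly on squares with label $u$, and a test $\at(\#)$, true exactly on squares of type $\#$. There are two ways to supply these.

\medskip\noindent{\bf Labels as types.} Give a square with label $u$ the type $u$, and let $\at$ be $\is$. The tests are local and have length 1, so Lemma \ref{local} applies.

\medskip\noindent{\bf Labels as distances.} Give every labelled square the same type $m$. For ST, let $\at(\#)$ be $\is(\#)$ and let $\at(u)$ be
\[
\is(m)\ \wedge\ \text{the square $u$ steps west has type $\#$}.
\]
From a labelled square, the only $\#$ within $n+1$ steps to the west is that of its own block, and no other robot is near enough to hide it. So the test is correct.

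For SF, translate as in Lemma \ref{local}, but give the field for $\#$ source-value $n+2$ and decay 1. It vanishes beyond distance $n+1$, and its sources are at least $2n+3$ apart, so no square is reached by two of them. Hence we may take $\at(\#)$ to be $fval(fq_\#,=,n+2)$ and $\at(u)$ to be
\[
fval(fq_m,=,1)\ \wedge\ fval(fq_\#,=,n+2-u).
\]
In both versions the tests have length at most 3, and $|E_T|=5$ or $|S|=4$.

\begin{proof}[Proof of Results B.1 and B.2]
Number the rows from the south. Put block $i$ in row $i$, in columns $(i-1)b+1,\dots,ib$. One robot starts in the southwest corner. Set $|Q|=1$ and $d=k+2$. The templates are:
\begin{itemize}
\item default: move east;
\item $\at(u)$: move north (one template for each $u\leq n$);
\item $\at(n+1)$: write $X$.
\end{itemize}
A successful controller needs the first and last templates, so its northward templates name a set $D$ of at most $k$ vertices. The robot must leave each row $i\leq n$, and can do so only at a label in $N[i]\cap D$. So $D$ dominates $G$.

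Conversely, take the first and last templates and those of a dominating set $D$ of size at most $k$. The robot enters each row $i\leq n$ west of all its labels, walks east to the first label in $D$, and climbs. In row $n+1$ it walks to $p_X$ and writes $X$.

The two encodings of labels give the two results. With labels as types, $\#$ is never tested and can be left out. Label $u$ occurs $|N[u]|$ times, so graphs of maximum degree three give $|q_E|\leq4$.
\end{proof}

\subsection{Proofs for Team Design by Library Selection}

\begin{proof}[Proof of Results C.1 and C.2]
The environment is one row: $kb$ blank squares, then blocks $1,\dots,n+1$, then $kb$ blank squares. Let $E_I=\{1,b+1,\dots,(k-1)b+1\}$, and add one ordinary type, {\em paint}.

The library has a controller $R_u$ for each vertex $u$, with states {\em ok} (initial), {\em open} and {\em failed}. Every transition moves east. The transitions are in the table below. In every case not shown, a default transition keeps the state.
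\begin{center}
\begin{tabular}{|l||l|l|l|l|}
\hline
 & $\at(u)$ & $\is(\text{paint})$ & $\at(\#)$ & $\at(n+1)$\\
\hline\hline
{\em ok} & write paint & & to {\em open} & \\
{\em open} & write paint, to {\em ok} & to {\em ok} & to {\em failed} & write $X$\\
{\em failed} & write paint & & & \\
\hline
\end{tabular}
\end{center}
The four triggers are mutually exclusive, and different controllers paint different labels. The robots stay $b$ apart and write only on their own squares. None leaves the grid until the rear robot has passed $p_X$. So the run cannot fail before then.

A robot reaches $p_X$ in state {\em open} exactly when it has met paint or its own label in each of blocks $1,\dots,n$. Let $D=\{u: R_u\text{ is in the team}\}$. Only labels in $D$ are ever painted, so if $X$ is written then $D$ meets every $N[i]$.

Conversely, suppose that $D$ meets every $N[i]$. The rear robot reaches each block square after all the others. So every square that had a label in $D$ is by then painted or bears that robot's own label, and $X$ is written.

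Thus a team succeeds exactly when $D$ dominates $G$, however it is arranged in $E_I$. The two encodings of labels give the two results.
\end{proof}

\subsection{Proofs for Environment Design}

Consider a row of squares $0,\dots,\ell$ with one robot on square $0=p_X$. For $j\geq1$, let $[j:a]$ mean that square $j$ has type $a$. Let $\Phi$ be a formula in conjunctive normal form over these atoms. Each of the following ST controllers writes $X$ exactly when the environment satisfies $\Phi$.
\begin{enumerate}
\item[(a)] There is one state and one transition, which has trigger $\Phi$ and writes $X$. Here $r\leq\ell$.
\item[(b)] There is one state. The negation of each clause triggers a transition that does nothing. The default transition writes $X$. Again $r\leq\ell$.
\item[(c)] The robot examines the literals in order, with fresh states for each occurrence. For a literal on $[j:a]$ it takes $j$ default steps east, branches on $\is(a)$, and takes $j$ default steps back, keeping the outcome in its state. After a true literal it goes to the next clause, or writes $X$ if none remains. After a false literal it goes to the next literal of the clause, or stops if none remains.
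\end{enumerate}
Controller (c) has $d\leq2$, $|f|=1$, $r=0$ and $O(\ell|\Phi|)$ states, and a successful run repeats no state. It is local if $\Phi$ mentions only ordinary types.

\begin{proof}[Proof of Results D.1--D.5]
We use three formulas.

First, take $\ell=k$, ordinary types $1,\dots,n$, and
\[
\Phi_1=\bigwedge_{i=1}^n\ \bigvee_{u\in N[i]}\ \bigvee_{j=1}^k\,[j:u].
\]
This says that the vertices on squares $1,\dots,k$ dominate $G$. Controller (c) and Lemma \ref{local} give D.4. Controller (a) gives D.1 for ST. For the SF version of D.1, use $k$ squares in all, including the robot's. Give each vertex $u$ a point-field with its own quantity, source-value 1 and decay 0, and replace $\bigvee_j[j:u]$ by $fval(fq_u,>,0)$. The trigger now says that the vertices whose fields are present dominate $G$, and there is room for $k$ such fields.

Second, take $\ell=kn$ and one ordinary type 1. Write $y_{j,u}$ for $[(j-1)n+u:1]$, and let
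\[
\Phi_2=\Bigl(\bigwedge_{i=1}^n\ \bigvee_{u\in N[i]}\ \bigvee_{j=1}^k y_{j,u}\Bigr)\ \wedge\ \bigwedge_{j=1}^k\ \bigwedge_{u<v}(\neg y_{j,u}\vee\neg y_{j,v}).
\]
This says that each $j$ selects at most one vertex, and that the selected vertices dominate $G$. Controller (a) gives D.2. Controller (c) and Lemma \ref{local} give D.5.

In all the SF instances above, a dominating set of size at most $k$ gives a solution with at most $k$ placed fields. Counting the fields of the robot and of $X$ as well, $|q_E|\leq|S_E|\leq k+2$.

Third, take $\ell=k$ and ordinary types $1,\dots,n$. Let $\Phi_3$ have the clause $\neg[j:a]\vee\neg[j':a']$ for all $j<j'$ and all $a,a'\in E_T$ that are not a pair of adjacent vertices. This says that squares $1,\dots,k$ list a clique of size $k$. Controller (b) has triggers $[j:a]\wedge[j':a']$ of length 3, and gives D.3.
\end{proof}

\begin{proof}[Proof of Result D.6]
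Fix a polynomial-time machine $M$ that verifies dominating sets. Its tape starts with a self-delimiting code $w$ of $(G,k)$, with $w_1=1$. It reads a candidate set from the cells after $w$, and accepts if this is a dominating set of size at most $k$. It keeps an end marker on its workspace and overwrites each further cell before using it, so the rest of the tape is irrelevant.

Let $W\geq|w|$ be a polynomial bound exceeding the running time of $M$. For a yes-instance, $M$ accepts some tape beginning with $w$ and stays within $W$ cells. For a no-instance, it accepts no such tape.

Take a grid with $W$ columns and five rows, and write $(j,i)$ for column $j$, row $i$. For $j\leq|w|$, put a robot on $(j,2)$ if $w_j=0$ and on $(j,4)$ if $w_j=1$. Put one extra robot on $(1,2)$, and let $p_X=(1,3)$. Every robot runs this controller:
\begin{enumerate}
\item Write 0 on the square to the north.
\item Write 1 on the square to the south.
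\item Move north.
\item If $\is(1)$, start running $M$. Otherwise move south and stop.
\end{enumerate}
In none of these steps do two robots occupy or write on the same square. After step 2, row 3 begins with $w$ whatever the initial environment was; square $(1,3)$ received 0 and then 1. After step 3, the extra robot stands on that 1, and every other robot stands on the 0 it wrote itself. So after step 4 the extra robot is alone in row 3, and it alone runs $M$.

Its tape is $w$ followed by whatever the designer chose. Hence a successful environment exists exactly for yes-instances, and success takes at most $W+4$ steps. The controller is local and independent of $(G,k)$, and its ordinary types are 0 and 1. Lemma \ref{local} gives the SF version.
\end{proof}

\subsection{Proofs for Team / Environment Co-design by Library Selection}

\begin{proof}[Proof of Result E.1]
Let $L$ consist of the team's only controller, and let $E_I$ be its set of starting squares. Only the environment remains to be chosen.
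\end{proof}

\begin{proof}[Proof of Result E.2]
Take a row of squares $1,\dots,2n+1+k$ and ordinary types $1,\dots,n$. Let $E_I=\{2,4,\dots,2n\}$ and $p_X=2n+1$. Call square $2n+1+j$ {\em slot $j$}.

For each $i\leq n$, $j\leq k$ and $u\in N[i]$, the library has a stationary two-state robot $R_{i,j,u}$, said to have {\em index} $i$. In its first step it writes 1 on the square to its west and enters its second state. That state has one transition, a loop with trigger
\[
\text{the square to the west has type $i$}\ \wedge\ \text{the square $2(n-i)+1+j$ steps east has type $u$}.
\]
It writes $i+1$ on the square to the east, or $X$ if $i=n$. If the robot is on square $2i$, its second test reads slot $j$. Slots are never overwritten, and no two robots write on the same square in the same step.

Given a dominating set of size at most $k$, list it in the slots. On square $2i$ put a robot $R_{i,j,u}$ such that slot $j$ holds $u$. The robots fire in turn from west to east, and $X$ appears at step $n+1$.

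Conversely, suppose that $X$ appears at $p_X$. Then the robot on $2n$ has index $n$ and has fired. Suppose that the robot on $2i$ has index $i>1$ and has fired. It had set its west square to 1, so that square was later changed to $i$. Thus the robot on $2i-2$ has index $i-1$ and has fired. By downward induction, for every $i$ a robot of index $i$ fired on square $2i$. So some slot holds a vertex of $N[i]$, and the slots dominate $G$.
\end{proof}

\subsection{Proofs of Tractability}

\begin{proof}[Proof of Results B.3, C.3, D.7 and E.3]
A candidate solution is checked by simulating $10(|E|+|Q|)^3$ steps, which takes time polynomial in $|E|$, $|Q|$ and the input size. It remains to count the candidates.

For B.3, a controller is a subset of $Q\times L\times Q$, so there are at most $2^{|L||Q|^2}$.

For C.3, there are $|L|^{|T|}$ assignments of controllers to $E_I$, and only $|L|$ when $h=1$. Under ST, the behaviour of a controller is determined by its response to each pair of a state and a view. There are at most $(|E_T|+1)^{(2r+1)^2}$ views. A response is either failure or one of at most $5|Q|(5|E_T|+1)$ combinations of move, next state and write. The controllers in $L$ are behaviourally distinct, so $|L|$ is bounded by a function of $|Q|$, $r$ and $|E_T|$.

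For D.7, there are at most $|E_T|^{|E|}$ ST environments and at most $(|S|+1)^{|E|}2^{4|S|}$ SF environments.

For E.3, multiply these numbers by $|L|^{|T|}\leq|L|^{|E|}$.
\end{proof}

\end{document}
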